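# Open bandit processes with uncountable states and noncontracting time-backward effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhou (2013) gave an index theorem for open (branching) bandit processes with arbitrary arm types and possibly negative durations. They assumed that the expected discount factor of every operation is at most a constant less than 1. We allow any finite expected discount factors. The usual ratio formula can then rank branching arms incorrectly, and we replace it with an index defined by comparison with one-step arms.

If rewards are nonnegative and optimal values are finite, an arm of highest index always attains the maximum in the optimality equation, without any transience assumption. An index policy is then optimal exactly when it meets a transversality condition, and truncated index policies always approach the optimal value. For signed rewards we assume that the vectors (1 − expected discount factor, reward) lie in a half-plane through the origin. Every index policy is then optimal in transient systems, and no weaker condition on these vectors alone suffices. Under finiteness conditions we also treat nontransient systems with nonpositive rewards or an option to quit. The results are applied to generalized branching bandits.

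*Keywords:* Open bandit process; generalized bandit process; Gittins index; total reward

2020 Mathematics Subject Classification: Primary 90B36; 60G40; 90C40

## 1. Introduction

In a multiarmed bandit problem one server is shared among competing projects, and the theorem of Gittins and Jones (1974) assigns it to a project of highest index. In an *open*, or *branching*, bandit process the operated arm is replaced by a random family of new arms. Index theorems for this model go back to Nash (1973), Whittle (1981), and Weiss (1988); see Gittins *et al.* (2011) and Scully and Terenin (2025) for surveys. Wu and Zhou (2013) allowed an arbitrary set $S$ of arm types and durations $V(u)$ of either sign. Their Theorem 3.1 asserts that the Gittins index rule is optimal provided that

$$\sup_{u\in S}\mathbb E[\beta^{V(u)}]<1. \tag{1.1}$$

Condition (1.1) excludes operations that, on average, preserve or raise the worth of later rewards. Such operations occur under exponential utility and in the generalized bandit problem of Nash (1980). For closed systems, Nash gave an index rule, and Glazebrook (1993) described its indices through retirement problems. Denardo *et al.* (2007), (2013) treated closed transient systems with finitely many states, assuming that the expected discount factors are at most 1 or that the rewards have one sign. For open systems, the closest result known to us is that of Crosbie and Glazebrook (2000), which requires finitely many types. Wu and Zhou showed by an example that Nash's rule can fail with infinitely many states.

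This paper treats open systems with arbitrary types when (1.1) fails. Its contributions are as follows.

(i) For nonnegative rewards, we replace (1.1) by finiteness of the optimal values and determine exactly when an index policy is optimal. If the rewards are positive, either some index policy is optimal or no policy is (Theorem 3.1 and Remark 2.2).

(ii) The same theorem covers signed rewards under a half-plane condition and one of three convergence conditions, two of which allow nontransient systems. It gives a product formula for the value and the exact loss from operating any given arm. As a condition on the one-step data, the half-plane condition is necessary (Theorem 3.2).

(iii) We show that branching calls for a different definition of the index. Without (1.1), the supremum of a ratio over policies and stopping times can give the wrong decision, even with Nash's sign convention (Example 4.1). Under (1.1) with bounded rewards, our index is equivalent to that of Wu and Zhou (Proposition 3.1).

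(iv) We obtain an index theorem for generalized branching bandits with arbitrary types and rewards of one sign, under boundedness or finiteness conditions in place of Assumption 4.2 of Wu and Zhou (Theorem 4.1).

Several ingredients have precedents. Verifying a product formula in the optimality equation is the method of Whittle (1980), (1981). Ordering deterministic affine maps by polar angle is due to Kubo *et al.* (2024), following Kawase *et al.* (2018), and Denardo *et al.* (2013) use the same pairwise comparison. Merging an arm with its best descendants resembles the rule of Horn (1972). Summing one-step losses is in the spirit of Glazebrook (1982), and Proposition 2.1 uses standard arguments of Strauch (1966) and Blackwell (1967).

Section 2 sets up the model and defines the index. Section 3 contains the main theorem and its converse. Section 4 deals with generalized bandits.

## 2. Formulation and preliminaries

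We use the model of Wu and Zhou (2013), except that an arm may leave no descendants and a duration may be infinite. Fix $\beta\in(0,1)$.

- *States.* The types form an arbitrary measurable space $S$. A state $\boldsymbol n$ is a finite list of types. We write $\boldsymbol n+\boldsymbol n'$ for concatenation, and $u$ for the state consisting of one arm of type $u$.

- *Actions.* At each integer time the server operates one arm. An arm of type $u$ pays $R(u)$, where $R$ is real and measurable. It produces a duration $V(u)\in(-\infty,\infty]$ and is replaced by a finite list $\boldsymbol w(u)$, its *brood*. The pair $(V(u),\boldsymbol w(u))$ is drawn from a probability kernel, independently of the past. Other arms do not change. We always assume that $b(u):=\mathbb E[\beta^{V(u)}]<\infty$.

- *Policies and resulting processes.* A policy $\sigma$ may depend on the history and may be randomized. At time $t$ the state is $\boldsymbol n_t$, the operated type is $u_t$, and the reward is $R_t=R(u_t)$. The discount factor is $B_t=\beta^{D_t}$, where $D_t$ is the sum of the first $t$ durations. The process ends at the first time $\zeta\le\infty$ at which no arm is left. For $t\ge\zeta$ we put $R_t=0$ and $B_t=B_\zeta$.

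- *Objective.* Let $J^\sigma_t(\boldsymbol n)=\mathbb E_\sigma[\sum_{s<t}B_sR_s\mid \boldsymbol n_0=\boldsymbol n]$ and $J^\sigma=J^\sigma_\infty$. Their suprema over $\sigma$ are $J_t$ and $J$. A policy is optimal from $\boldsymbol n$ if $J^\sigma(\boldsymbol n)=J(\boldsymbol n)$.

Put

$$z(u)=(1-b(u),R(u)),\qquad e_\theta=(\cos\theta,\sin\theta),\qquad y\times y'=y_1y_2'-y_2y_1'.$$

Thus $e_\theta\times e_\varphi=\sin(\varphi-\theta)$. If $u$ and $v$ have no descendants, the order $v,u$ earns $z(u)\times z(v)$ more than the order $u,v$.

**Assumption 2.1.** *There is an $\alpha\in[-\pi,\pi)$ such that, with $\omega=\alpha+\pi$ and $\Theta=[\alpha,\omega]$, every $z(u)$ lies in the half-plane $H=\{se_\theta: s\ge0,\ \theta\in\Theta\}$.*

This holds with $\alpha=0$ if $R\ge0$, with $\alpha=-\pi$ if $R\le0$, and with $\alpha=-\pi/2$ if $b\le1$. Other half-planes allow rewards of both signs together with factors above 1.

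A *test arm* is an additional arm with no descendants, a nonrandom duration, and vector $z$ in $H$. For $\theta\in\Theta$, let $x_\theta$ be the test arm with vector $e_\theta$. It pays $\sin\theta$ and multiplies the discount factor by $1-\cos\theta$. In particular, operating $x_0$ makes all later rewards worthless. We say that *the server may quit* if $0\in\Theta$ and an arm $x_0$ is included in every brood $\boldsymbol w(u)$, $u\in S$.

With suprema over policies and bounded stopping times $\tau\le\zeta$, define

$$U(\boldsymbol n)=\sup_{\sigma,\tau}\mathbb E_\sigma\Big[B_\tau+\sum_{s<\tau}B_sR_s^+\Big],\qquad
\varepsilon_t(\boldsymbol n)=\sup_{\sigma,\tau}\mathbb E_\sigma\Big[B_\tau\mathbf 1_{\{\tau\ge t\}}+\sum_{t\le s<\tau}B_s|R_s|\Big].$$

**Assumption 2.2.** *One of the following conditions holds.*

(a) *For every state, $\varepsilon_0<\infty$ and $\varepsilon_t\to0$. We then call the system transient.*

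(b) *The server may quit, and $U<\infty$ for every state.*

(c) *$R\le0$, $\Theta=[-\pi,0]$, and $U<\infty$ and $J>-\infty$ for every state.*

In each case $U<\infty$, so $J^\sigma=\lim_tJ^\sigma_t$ exists in $[-\infty,\infty)$.

**Remark 2.1.** Suppose that a measurable function $\ell\ge1$ and constants $C$ and $\rho<1$ satisfy

$$|R|\le C\ell,\qquad \mathbb E\Big[\beta^{V(u)}\prod_{v\in\boldsymbol w(u)}\ell(v)\Big]\le\rho\,\ell(u).$$

With $\ell(\boldsymbol n)=\prod_{v\in\boldsymbol n}\ell(v)$, induction gives $\mathbb E_\sigma[B_t\ell(\boldsymbol n_t);t\le\zeta]\le\rho^t\ell(\boldsymbol n_0)$, so (a) holds. The choice $\ell=1$ covers (1.1) with bounded rewards.

**Remark 2.2.** Suppose that $R\ge0$, that $R(v)>0$ for some $v$, and that $J$ is finite for every state. Take $\Theta=[0,\pi]$. Operating an extra arm $v$ at time $\tau$ shows that

$$U(\boldsymbol n)\le J(\boldsymbol n)+J(\boldsymbol n+v)/R(v)<\infty.$$

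An option to quit changes no optimal value, and $x_0$ will have the lowest possible index. Such a system is therefore covered by case (b), whether or not quitting is actually permitted.

Assumption 2.2 extends to states containing test arms. Indeed, deleting the operation of a test arm $x$ turns a policy for $\boldsymbol n+x$ into one for $\boldsymbol n$, and the time of that operation into a stopping time. With $c=\max(1,b(x))+|R(x)|$, this gives

$$U(\boldsymbol n+x)\le cU(\boldsymbol n),\qquad \varepsilon_t(\boldsymbol n+x)\le c\,\varepsilon_{(t-1)^+}(\boldsymbol n).$$

Operating $x$ first shows that $J>-\infty$ is also preserved. From now on states may contain test arms.

The best return from $u+\boldsymbol n$ when $u$ goes first, and the loss from that choice, are

$$L(u,\boldsymbol n)=R(u)+\mathbb E[\beta^{V(u)}J(\boldsymbol n+\boldsymbol w(u))],\qquad \Delta(u,\boldsymbol n)=J(u+\boldsymbol n)-L(u,\boldsymbol n).$$

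We define the *index* $\Gamma(u)$ by

$$q_u(\theta)=L(u,x_\theta)-L(x_\theta,u),\qquad \Gamma(u)=\sup\{\theta\in(\alpha,\omega):q_u(\theta)\ge0\}, \tag{2.1}$$

where $\sup\varnothing=\alpha$. It depends only on $u$ and its descendants. Since $q_{x_\varphi}(\theta)=\sin(\varphi-\theta)$, we have $\Gamma(x_\varphi)=\varphi$. An *index policy* always operates an arm of highest index, with ties broken in any way.

The proofs use truncated models. Give the initial arms generation 0, and each descendant the generation after that of its parent. In *model $k$*, the brood of an arm with type in $S$ is kept if

- the arm has generation less than $k$,
- the brood has at most $k$ members, and
- every member satisfies $|R|+b\le k$.

Otherwise the brood is replaced by the empty list in case (a), and by $x_0$ in cases (b) and (c). From any state, the number of operations in model $k$ is bounded. A superscript $k$ refers to this model.

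**Proposition 2.1.** *Under Assumptions 2.1 and 2.2 the following statements hold.*

(i) *$J$ is finite and measurable, $J(\boldsymbol n)=\max_{u\in\boldsymbol n}L(u,\boldsymbol n-u)$ for nonempty $\boldsymbol n$, and $q_u$ is finite.*

(ii) *$J^k\to J$ and $L^k\to L$ pointwise.*

(iii) *Let $\Delta_s=\Delta(u_s,\boldsymbol n_s-u_s)$ for $s<\zeta$, and $\Delta_s=0$ otherwise. For every $\sigma$ and $t$,*

$$J^\sigma(\boldsymbol n_0)\le J_t^\sigma(\boldsymbol n_0)+\mathbb E_\sigma[B_tJ(\boldsymbol n_t)]=J(\boldsymbol n_0)-\mathbb E_\sigma\sum_{s<t}B_s\Delta_s. \tag{2.2}$$

*In case (a), $\mathbb E_\sigma[B_t|J(\boldsymbol n_t)|]\le\varepsilon_t(\boldsymbol n_0)$.*

*Proof.* Each state offers finitely many actions. Backward induction therefore shows that $J_t$ is measurable, is attained by a measurable policy, and satisfies

$$J_{t+1}(\boldsymbol n)=\max_{u\in\boldsymbol n}\big\{R(u)+\mathbb E[\beta^{V(u)}J_t(\boldsymbol n-u+\boldsymbol w(u))]\big\}. \tag{2.3}$$

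The same holds in model $k$. Apply backward induction also to the finite-horizon versions of $U$ and $\varepsilon_0$, and let the horizon increase. Both functions are then seen to be measurable, with

$$\mathbb E_\sigma[B_tU(\boldsymbol n_t);t\le\zeta]\le U(\boldsymbol n_0),\qquad \mathbb E_\sigma[B_t\varepsilon_0(\boldsymbol n_t);t\le\zeta]\le\varepsilon_t(\boldsymbol n_0). \tag{2.4}$$

We prove (ii) for arbitrary fixed generation labels. Note that any given brood is kept for all large $k$.

*Cases (a) and (b).* A truncated brood is a sublist of the true brood. Hence a policy for model $k$ can be run in the original model by ignoring the discarded arms. Consider any of the values $J_t,J,J_t^k,J^k$ after an arm with type in $S$ has been operated. In case (a) its modulus is at most $\varepsilon_0$ of the untruncated state. In case (b) it lies between 0 and $U$ of that state. These bounds are integrable by (2.4), and operating a test arm involves no integration. Dominated convergence in (2.3) thus gives $J^k_t\to J_t$, by induction on $t$.

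In case (a), both $|J-J_t|$ and $|J^k-J^k_t|$ are at most $\varepsilon_t$. In case (b), let $t$ exceed the number of test arms initially present. By time $t$ the process has ended or an arm $x_0$ has appeared. Hence $J_t\le J$ and $J_t^k\le J^k\le J$. Also $\liminf_t J_t\ge J$, because $J^\sigma_t\to J^\sigma$ for each $\sigma$.

In both cases it follows that $J$ is finite, $J_t\to J$, and $J^k\to J$. Dominated convergence now gives the optimality equation and $L^k\to L$.

*Case (c).* Here $J_t$ decreases to a limit $\tilde J$ with $J\le\tilde J\le0$. By monotone convergence in (2.3), $\tilde J$ solves the optimality equation. A policy $\sigma$ attaining its maxima satisfies

$$\tilde J=J^\sigma_t+\mathbb E_\sigma[B_t\tilde J(\boldsymbol n_t)]\le J^\sigma_t,$$

so $\tilde J=J$. In model $k$ one may follow any policy until a brood is replaced, and then operate $x_0$. Thus $J^k\ge J$ and $L^k\ge L$. Fatou's lemma and induction give $\limsup_kJ^k_t\le J_t$. Since $J^k\le J_t^k$, we get $J^k\to J$. Another use of Fatou's lemma gives $L^k\to L$.

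In all cases, operating $x_\theta$ immediately after $u$ shows that $q_u(\theta)\ge e_\theta\times z(u)$, so $q_u$ is finite.

For (iii), put $Y_t=\sum_{s<t}B_sR_s+B_tJ(\boldsymbol n_t)$. Its positive part is integrable by (2.4). Given the history and $u_t$, the conditional mean of $Y_{t+1}$ is $Y_t-B_t\Delta_t$. This proves the equality in (2.2), in $[-\infty,\infty)$. The inequality holds because the continuation of $\sigma$ after time $t$ is a policy for $\boldsymbol n_t$. The last assertion follows from (2.4). ∎

## 3. Optimality of the index rule

The argument of Wu and Zhou (2013) rests on a discounting function of the retirement level. Without (1.1), an arm may be preferable to retirement at every level, so retirement no longer ranks the arms. We work instead with positive measures on the arc $\Theta$.

For a finite positive measure $\mu$ on $\Theta$, put

$$g_\mu(\theta)=1-\int_{(\theta,\omega]}\cos\varphi\,\mu(\mathrm d\varphi),\qquad g_\mu(\theta-)=1-\int_{[\theta,\omega]}\cos\varphi\,\mu(\mathrm d\varphi),$$

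$$\langle\mu\rangle=\int\sin\varphi\,\mu(\mathrm d\varphi),\qquad h_\mu(\theta)=\int(\sin(\varphi-\theta))^+\mu(\mathrm d\varphi).$$

Call $\mu$ a *profile* if $g_\mu(\theta)\ge0$ and $g_\mu(\theta-)\ge0$ for all $\theta\in\Theta$. The product of two profiles is

$$(\mu\otimes\xi)(\mathrm d\theta)=g_\xi(\theta)\mu(\mathrm d\theta)+g_\mu(\theta-)\xi(\mathrm d\theta). \tag{3.1}$$

It is commutative and associative, by Lemma 3.1 below. We write $q^-=\max(-q,0)$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Then $\Gamma$ is measurable, and the following statements hold.*

(i) *Each type $u$ has a profile $\mu_u$ such that, with $\mu_{\boldsymbol n}=\bigotimes_{v\in\boldsymbol n}\mu_v$,*

$$h_{\mu_u}=q_u^+,\qquad J(\boldsymbol n)=\langle\mu_{\boldsymbol n}\rangle,\qquad \Delta(u,\boldsymbol n)=\int q_u^-\,\mathrm d\mu_{\boldsymbol n}. \tag{3.2}$$

(ii) *Every arm of highest index attains the maximum in the optimality equation.*

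(iii) *In cases (a) and (c), every index policy is optimal. In case (b), an index policy $\sigma$ is optimal if and only if*

$$\mathbb E_\sigma[B_tJ(\boldsymbol n_t)]\to0. \tag{3.3}$$

*In case (b), whether or not (3.3) holds, the index policies of model $k$ have values in the original model that tend to $J$ as $k\to\infty$.*

(iv) *An optimal policy almost surely operates an arm of highest index whenever $B_t>0$ and the highest index is below $\omega$. Moreover, $\Gamma(u)<\omega$ whenever $z(u)$ is interior to $H$.*

We need three lemmas. The first describes how independent families of arms combine.

**Lemma 3.1.** *The set of profiles is closed under weak limits and under $\otimes$. The product is commutative, associative, and weakly continuous, and its unit is the zero measure. We have $g_{\mu\otimes\xi}=g_\mu g_\xi$, both at $\theta$ and at $\theta-$, and*

$$\langle\mu\otimes\xi\rangle=\langle\xi\rangle+g_\xi(\alpha-)\langle\mu\rangle+\int h_\mu\,\mathrm d\xi. \tag{3.4}$$

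*For any finite positive measure $\nu$ on $\Theta$, the function $h_\nu$ determines $\nu$ on $(\alpha,\omega]$, and*

$$\nu(\Theta)\le h_\nu(\alpha)+2h_\nu(\alpha+\pi/2)+\Big|\int e_\varphi\,\nu(\mathrm d\varphi)\Big|. \tag{3.5}$$

*Proof.* Under weak convergence, $g(\alpha-)$ converges, and so does $g(\theta)$ at every nonatom of the limit. Taking one-sided limits in $\theta$ shows that a weak limit of profiles is a profile.

For bounded measurable $f$, Fubini's theorem gives

$$\int f\,\mathrm d(\mu\otimes\xi)=\int f\,\mathrm d\mu+\int f\,\mathrm d\xi-\iint f(\theta\wedge\varphi)\cos(\theta\vee\varphi)\,\mu(\mathrm d\theta)\xi(\mathrm d\varphi).$$

This proves commutativity and weak continuity. Taking $f=\mathbf 1_I\cos$ with $I=(\theta,\omega]$ or $[\theta,\omega]$ shows that $g$ is multiplicative. Hence the product is a profile, and associativity follows from (3.1). Taking $f=\sin$ gives (3.4), because

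$$\sin(\theta\wedge\varphi)\cos(\theta\vee\varphi)=\sin\theta\cos\varphi-(\sin(\theta-\varphi))^+.$$

On $(\alpha,\omega)$ we have $h_\nu''+h_\nu=\nu$ as distributions, and $\nu\{\omega\}=\lim_{\theta\uparrow\omega}h_\nu(\theta)/(\omega-\theta)$. Finally, (3.5) follows by integrating $1\le\sin\psi+2(-\cos\psi)^++\cos\psi$, where $\psi=\varphi-\alpha\in[0,\pi]$. ∎

The second lemma merges an arm with the upper part of the profile of its brood.

**Lemma 3.2.** *Let $z\in H$ and let $\nu$ be a finite positive measure on $\Theta$. Put*

$$q(\theta)=e_\theta\times z+h_\nu(\theta),\qquad\gamma=\sup\{\theta\in(\alpha,\omega):q(\theta)\ge0\},$$

*with $\sup\varnothing=\alpha$.*

(i) *We have $q\ge0$ on $[\alpha,\gamma]$, $q(\gamma)=0$, $q<0$ on $(\gamma,\omega)$, and $q(\omega)\le0$. If $\gamma<\omega$ then $q>0$ on $(\alpha,\gamma)$. If $z$ is interior to $H$ then $\alpha<\gamma<\omega$.*

(ii) *There is a $c\ge0$ with $z+\int_{[\gamma,\omega]}e_\varphi\,\nu(\mathrm d\varphi)=ce_\gamma$. The measure $\mu=c\delta_\gamma+\nu|_{[\alpha,\gamma)}$ satisfies $h_\mu=q^+$ and $\mu(\Theta)\le|z|+\nu(\Theta)$. For every interval $I$ with $[\gamma,\omega]\subset I\subset\Theta$,*

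$$\int_Ie_\varphi\,\mu(\mathrm d\varphi)=z+\int_Ie_\varphi\,\nu(\mathrm d\varphi). \tag{3.6}$$

*Proof.* (i) The variable $\lambda=-\cot(\theta-\alpha)$ increases through $\mathbb R$ as $\theta$ runs through $(\alpha,\omega)$. For $\varphi\in\Theta$,

$$\frac{\sin(\varphi-\theta)}{\sin(\theta-\alpha)}=-\lambda\sin(\varphi-\alpha)-\cos(\varphi-\alpha)$$

is affine and nonincreasing in $\lambda$. Hence $q(\theta)/\sin(\theta-\alpha)$ is convex and nonincreasing in $\lambda$. If such a function takes a negative value, it has at most one zero. In addition, $q$ is continuous, $q(\alpha)\ge e_\alpha\times z\ge0$, and $q(\omega)=-e_\alpha\times z$. The number $e_\alpha\times z$ is positive for interior $z$. These facts give (i).

(ii) Let $y=z+\int_{[\gamma,\omega]}e_\varphi\,\nu(\mathrm d\varphi)$. Then $e_\gamma\times y=q(\gamma)=0$, so $y=ce_\gamma$ for some real $c$.

If $\gamma<\omega$, take $\theta\in(\gamma,\omega)$. Then $0>q(\theta)\ge e_\theta\times y=c\sin(\gamma-\theta)$, so $c>0$. If $\gamma=\omega$, then $0\le q(\theta)=c\sin(\omega-\theta)+o(\omega-\theta)$ as $\theta\uparrow\omega$, so $c\ge0$.

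The mass bound and (3.6) follow from the definition of $\mu$. For $\theta\le\gamma$, (3.6) with $I=[\theta,\omega]$ gives $h_\mu(\theta)=q(\theta)$. For $\theta>\gamma$, both $h_\mu(\theta)$ and $q^+(\theta)$ vanish. ∎

The third lemma solves the truncated models. In it, the type of an arm includes its generation.

**Lemma 3.3.** *In model $k$ there are profiles $\mu_u^k$ for which (3.2) holds, and every index policy is optimal. There are also finite positive measures $\nu_u^k$ such that*

$$q^k_u(\theta)=e_\theta\times z(u)+h_{\nu^k_u}(\theta),\qquad \mu_u^k(\Theta)\le|z(u)|+\nu_u^k(\Theta), \tag{3.7}$$

$$\Big|z(u)+\int e_\varphi\,\nu^k_u(\mathrm d\varphi)\Big|\le1+U(u)+|J^k(u)|. \tag{3.8}$$

*Proof.* We omit the superscript $k$ on measures and broods. Starting with the test arms and working backwards through the generations, put

$$\nu_u=\mathbb E[\beta^{V(u)}\mu_{\boldsymbol w(u)}].$$

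Let $\hat q_u$, $\gamma_u$, and $\mu_u$ be the objects given by Lemma 3.2 for $z(u)$ and $\nu_u$. In particular, $\mu_{x_\theta}=\delta_\theta$. By induction, the profiles of retained broods have uniformly bounded mass, so $\nu_u$ is finite. The construction is measurable in $u$, since the supremum defining $\gamma_u$ may be taken over rationals.

To see that $\mu_u$ is a profile, let $I=(\theta,\omega]$ or $[\theta,\omega]$. If $\gamma_u\notin I$ then $\mu_u(I)=0$. Otherwise (3.6) gives

$$1-\int_I\cos\,\mathrm d\mu_u=\mathbb E\Big[\beta^{V(u)}\Big(1-\int_I\cos\,\mathrm d\mu_{\boldsymbol w(u)}\Big)\Big]\ge0. \tag{3.9}$$

Put $W(\boldsymbol n)=\langle\mu_{\boldsymbol n}\rangle$ and $\xi=\mu_{\boldsymbol n}$. By (3.4),

$$\begin{aligned}
W(u+\boldsymbol n)&=\langle\xi\rangle+g_\xi(\alpha-)\langle\mu_u\rangle+\int\hat q_u^+\,\mathrm d\xi,\\
\mathbb E[\beta^{V(u)}W(\boldsymbol n+\boldsymbol w(u))]&=b(u)\langle\xi\rangle+g_\xi(\alpha-)\langle\nu_u\rangle+\int h_{\nu_u}\,\mathrm d\xi.
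\end{aligned}$$

By (3.6), $\langle\mu_u\rangle-\langle\nu_u\rangle=R(u)$. Subtraction therefore gives

$$\begin{aligned}
&W(u+\boldsymbol n)-R(u)-\mathbb E[\beta^{V(u)}W(\boldsymbol n+\boldsymbol w(u))]\\
&\qquad=\int\big\{\hat q_u^+(\theta)-h_{\nu_u}(\theta)-e_\theta\times z(u)\big\}\,\xi(\mathrm d\theta)=\int\hat q_u^-\,\mathrm d\mu_{\boldsymbol n}.
\end{aligned} \tag{3.10}$$

The last integral is nonnegative. It vanishes if $\gamma_u\ge\gamma_v$ for all $v\in\boldsymbol n$, because $\mu_{\boldsymbol n}$ is then carried by $[\alpha,\gamma_u]$. Thus $W$ solves the optimality equation and is zero at the empty state. The number of operations is bounded, so $W=J^k$, and it is optimal always to operate an arm with the largest $\gamma_u$.

Applying (3.10) to each arm of the state $u+x_\theta$ gives

$$\Delta^k(u,x_\theta)=\hat q_u^-(\theta),\qquad \Delta^k(x_\theta,u)=h_{\mu_u}(\theta)=\hat q_u^+(\theta).$$

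Their difference shows that $q^k_u=\hat q_u$, and hence $\Gamma^k(u)=\gamma_u$. This proves (3.2) and (3.7).

Finally, (3.9) with $I=\Theta$ and the multiplicativity of $g$ show that $B_tg_{\mu_{\boldsymbol n_t}}(\alpha-)$ is a martingale under any policy. So $g_{\mu_u}(\alpha-)$ is the expected final discount factor in model $k$ started from $u$. This is at most $U(u)$, since discarded arms can be ignored in the original model and an inserted $x_0$ only lowers the factor. By (3.6), the vector in (3.8) equals $(1-g_{\mu_u}(\alpha-),J^k(u))$, which proves (3.8). ∎

*Proof of Theorem 3.1.* *Step 1: one type.* Fix $u$, in generation 0. By Proposition 2.1, $q_u^k\to q_u$ pointwise and $J^k(u)\to J(u)$, with finite limits. Then (3.5), (3.7), and (3.8) show that $\nu_u^k(\Theta)$ and $\mu_u^k(\Theta)$ are bounded in $k$.

The functions $q^k_u$ therefore have a common Lipschitz constant and converge uniformly. Since $\Theta$ is compact, $(\nu_u^k)$ has a weak limit point $\nu_u$, and

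$$q_u(\theta)=e_\theta\times z(u)+h_{\nu_u}(\theta).$$

So Lemma 3.2(i) applies to $q_u$, with $\gamma=\Gamma(u)$. In particular, the supremum in (2.1) may be taken over rationals, and $\Gamma$ is measurable. The last assertion of (iv) also follows.

Let $\mu_u$ be any weak limit point of $(\mu^k_u)$. It is a profile with $h_{\mu_u}=q_u^+$ and $\langle\mu_u\rangle=J(u)$. Since $h_{\mu_u}$ vanishes on $(\Gamma(u),\omega)$, the measure $\mu_u$ is carried by $[\alpha,\Gamma(u)]$.

*Step 2: part (i).* Given $u$ and $\boldsymbol n$, pass to a subsequence along which $\mu^k_v$ converges for every $v\in\boldsymbol n$. Now let $k\to\infty$ in the formulas (3.2) for model $k$. The product is weakly continuous and $q_u^k$ converges uniformly, so (3.2) holds for these limit points.

It remains to check that the choice of limit points is immaterial. By Lemma 3.1, two limit points of $(\mu_v^k)$ agree on $(\alpha,\omega]$. If $\sin\alpha\ne0$, they also agree at $\alpha$, because both have $\langle\cdot\rangle=J(v)$. If $\sin\alpha=0$, the integrands $\sin$ and $q_u^-$ both vanish at $\alpha$. By (3.1), the restriction of a product to $(\alpha,\omega]$ depends only on the restrictions of its factors. This proves (i).

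*Step 3: parts (ii) and (iii).* If $\Gamma(u)\ge\Gamma(v)$ for all $v\in\boldsymbol n$, then $\mu_{\boldsymbol n}$ is carried by $[\alpha,\Gamma(u)]$, where $q_u^-=0$. Hence $\Delta(u,\boldsymbol n)=0$, which is (ii).

For an index policy $\sigma$, (2.2) now gives

$$J(\boldsymbol n_0)-J^\sigma(\boldsymbol n_0)=\lim_{t\to\infty}\mathbb E_\sigma[B_tJ(\boldsymbol n_t)].$$

This yields the criterion (3.3). In case (a) the limit is 0 by Proposition 2.1(iii). In case (c) it is nonpositive, and hence 0. In case (b), an index policy of model $k$ earns $J^k$ when run in the original model, and $J^k\to J$.

*Step 4: part (iv).* By (2.2), an optimal policy has $B_t\Delta_t=0$ almost surely for all $t$. Let $v$ have the highest index in $\boldsymbol n$, and suppose that $\Gamma(u)<\Gamma(v)<\omega$. We must show that $\Delta(u,\boldsymbol n)>0$.

Take $\theta\in(\Gamma(u),\Gamma(v))$. By Lemma 3.2(i), $h_{\mu_v}(\theta)>0$, so $\mu_v(\theta,\omega]>0$. Write $\mu_{\boldsymbol n}=\mu_v\otimes\xi$, and suppose that $\mu_{\boldsymbol n}(\theta,\omega]=0$. Then $g_{\mu_v}g_\xi=1$ on $(\theta,\omega]$, so $g_\xi>0$ there. But (3.1) gives

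$$\mu_{\boldsymbol n}(\theta,\omega]\ge\int_{(\theta,\omega]}g_\xi\,\mathrm d\mu_v>0,$$

a contradiction. Thus $\mu_{\boldsymbol n}$ has positive mass on $(\theta,\Gamma(v)]$, where $q_u<0$. Now (3.2) completes the proof. ∎

**Remark 3.1.** The proof of Lemma 3.3 computes $\Gamma^k$ by a recursion over single arms. If $\Gamma(u)<\omega$, the sign pattern in Lemma 3.2(i) and the convergence $q_u^k\to q_u$ give $\Gamma^k(u)\to\Gamma(u)$.

Assumption 2.1 cannot be replaced by a weaker condition on the vectors $z(u)$ alone.

**Theorem 3.2.** *For $Z\subset(-\infty,1]\times\mathbb R$, the following statements are equivalent.*

(i) *$Z$ lies in a closed half-plane whose boundary contains the origin.*

(ii) *Every transient system with all $z(u)\in Z$ admits a real measurable function on types such that every policy that always operates an arm maximizing this function is optimal, from every state.*

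*Proof.* Theorem 3.1 shows that (i) implies (ii). Suppose that (i) fails. The open sets $\{\theta:e_\theta\times z>0\}$, $z\in Z$, then cover the circle. Choose a finite subcover, indexed by a set $Z_0$ of nonzero vectors.

For each $z\in Z_0$ take one type with vector $z$ and no descendants. This system is transient. Each $z\in Z_0$ has some $z'\in Z_0$ with $z\times z'>0$. In the state consisting of these two arms, it is strictly better to start with $z'$. Hence no type can maximize the function in (ii), which is impossible for a finite set. ∎

We next relate $\Gamma$ to the usual ratio. For a policy $\sigma$ started from $u$ and a stopping time $1\le\tau\le\zeta$, possibly infinite, put

$$y(\sigma,\tau)=\Big(1-\mathbb E_\sigma[B_\tau;\tau<\infty],\ \mathbb E_\sigma\sum_{t<\tau}B_tR_t\Big).$$

The index of Wu and Zhou is $M(u)=\sup_{\sigma,\tau}y_2(\sigma,\tau)/y_1(\sigma,\tau)$.

**Proposition 3.1.** *Suppose that the system is transient and that every $z(u)$, $u\in S$, is interior to $H$. Then, for any index policy $\sigma$ started from $u$,*

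$$\Gamma(u)=\max_\tau\arg y(\sigma,\tau), \tag{3.11}$$

*with arguments taken in $\Theta$. If $\Theta=[-\pi/2,\pi/2]$ then $M(u)=\tan\Gamma(u)$.*

*Proof.* By telescoping and transience,

$$y(\sigma,\tau)=\lim_{t\to\infty}\mathbb E_\sigma\sum_{s<\tau\wedge t}B_sz(u_s)$$

for any policy. This vector lies in $z(u)+H$, and so is interior to $H$.

Let $\gamma=\Gamma(u)$ and let $\sigma$ be an index policy, so that $J^\sigma(u)=J(u)$. From $u+x_\gamma$, follow $\sigma$ and insert $x_\gamma$ at time $\tau$. With $y=y(\sigma,\tau)$, this earns

$$y_2+(1-y_1)\sin\gamma+(1-\cos\gamma)(J(u)-y_2)=L(x_\gamma,u)+e_\gamma\times y.$$

This policy starts with $u$, so $e_\gamma\times y\le q_u(\gamma)=0$. Equality holds if $\tau$ is the first time $t\ge1$ at which no arm has index above $\gamma$, because the policy is then an index policy from time 1 onwards. This proves (3.11).

Now let $\Theta=[-\pi/2,\pi/2]$ and $m=\tan\gamma$. Then (3.11) gives $M(u)\ge m$. The test arm $x$ with reward $m$ and factor 0 has index $\gamma$, so $J(u+x)=m$. Following any policy for $u$ until time $\tau$ and then operating $x$ gives $y_2+m(1-y_1)\le m$. Hence $M(u)\le m$. ∎

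By Remark 2.1 and Proposition 3.1, Theorem 3.1 contains the theorem of Wu and Zhou for bounded rewards. Their statement lists no growth condition on $R$. The following example shows that one is needed, and that (3.3) cannot be dropped even under (1.1).

**Example 3.1.** Let $\beta=1/2$ and $V\equiv1$. Type $c_j$ pays 0 and has brood $c_{j+1}+s_{j+1}$. Type $s_j$ pays $(2^j-1)/2$ and has brood $s_j$. Induction in (2.3) gives $J(\boldsymbol n)\le2^j$, where $j$ is the largest subscript in $\boldsymbol n$. So Remark 2.2 applies.

The states reachable from $c_0$ are $c_j+s_1+\dots+s_j$. Such a state has value $2^j$, because advancing to $s_i$, $i>j$, and operating it forever earns $2^{j-i}(2^i-1)$. The same policies show that $M(c_j)\ge2^j>M(s_i)$ for $i\le j$. The Gittins rule therefore earns 0 from $c_0$, although $J(c_0)=1$. Operating $s_i$ incurs the positive loss $(2^j-2^i+1)/2$, so by (2.2) no policy is optimal.

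## 4. Generalized branching bandit problems

In a generalized bandit, each idle arm of type $v$ multiplies the current reward by $Q(v)$, where $Q$ is positive and measurable. With $Q(\boldsymbol n)=\prod_{v\in\boldsymbol n}Q(v)$, the objective is

$$\mathbb E_\sigma\sum_{t<\zeta}\beta^tR(u_t)Q(\boldsymbol n_t-u_t).$$

We assume that $\mathbb E[Q(\boldsymbol w(u))]<\infty$ and use the reduction of Wu and Zhou (2013, Section 4.2). Up to the constant factor $Q(\boldsymbol n_0)$, the problem is that of Section 2 with

$$\tilde R(u)=\frac{R(u)}{Q(u)},\qquad \beta^{\tilde V(u)}=\frac{\beta Q(\boldsymbol w(u))}{Q(u)}.$$

If $Q\le1$ and $R$ is bounded, Remark 2.1 applies with $\ell=1/Q$ and $\rho=\beta$. The system is then transient, although its expected discount factors may be unbounded.

### 4.1. The closed problem of Nash

Suppose that every brood consists of one arm, so that each arm is a Markov chain $(X_t)$. Let $Q$ and $R$ be bounded and positive, and rescale $Q$ so that $Q\le1$. There is only one policy for a single arm, and (3.11) becomes

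$$\Gamma(u)=\max_{\tau\ge1}\ \arg\Big(Q(u)-\mathbb E_u[\beta^\tau Q(X_\tau);\tau<\infty],\ \mathbb E_u\sum_{t<\tau}\beta^tR(X_t)\Big).$$

Arms for which the first coordinate can be negative have $\Gamma>\pi/2$ and take precedence. We thus recover the rule of Nash (1980).

In Example 4.1 of Wu and Zhou, one arm multiplies the discount factor by $1/\beta$ at every operation, while the other pays a fixed $m>0$. Operating the first arm $N$ times and then the second forever earns at least $\beta^{-N}m/(1-\beta)$. The optimal value in that counterexample is therefore infinite.

### 4.2. The problem with branching

With branching, the policy in (3.11) is a reward-maximizing one. Taking a further supremum over policies, as in the definition of $M(u)$, can give the wrong ranking.

**Example 4.1.** Consider four deterministic types in the notation of Section 2.

| Type | $R$ | $b$ | Brood |
|---|---|---|---|
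| $u$ | 6 | 1 | $u_1+u_2$ |
| $u_1$ | 1 | 2 | none |
| $u_2$ | 1 | 3 | none |
| $v$ | 15 | 9 | none |

Here $\Theta=[0,\pi]$, and $\arg y$ increases with $-y_1/y_2$. For $v$ this ratio is $8/15$. The order $u,u_1,u_2$ earns 9 with factor 6, giving the ratio $5/9>8/15$. A supremum over policies would therefore rank $u$ above $v$.

The optimal order $u,u_2,u_1$ earns 10, and its best ratio is $1/2<8/15$. Hence $\Gamma(u)<\Gamma(v)$. From $u+v$, starting with $v$ earns 105, whereas starting with $u$ earns at most 100.

With the index (2.1) of the reduced system, we obtain the following result.

**Theorem 4.1.** *Consider a generalized branching bandit on an arbitrary measurable type space, with $\mathbb E[Q(\boldsymbol w(u))]<\infty$ for all $u$.*

(i) *If $Q\le1$, and $R$ is bounded and either nonnegative or nonpositive, then every index policy is optimal.*

(ii) *Let $Q>0$ be arbitrary. If $R>0$ and the optimal value is finite from every state, then every optimal policy is almost surely an index policy. An index policy is optimal if and only if it satisfies (3.3) in the reduced system. The values of the truncated index policies converge to the optimal value.*

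*Proof.* Rewards of one sign satisfy Assumption 2.1. In (i) the reduced system is transient, so Theorem 3.1(iii) applies. In (ii), Remark 2.2 places the reduced system in case (b). All its vectors $z(u)$ are interior to $H$, and $B_t>0$ for all $t$. The assertions follow from Theorem 3.1(iii) and (iv). ∎
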